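\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title[Zero loss from stationary hidden layers]
{Zero loss in overparametrized Deep Learning networks from stationary hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Chen and Moore that a deep learning (DL) network whose width exceeds the sample size attains zero $\cL^2$ loss on generic training data, provided that its activation is a local diffeomorphism at some point. The minimizer consists of three matrices, independent of the depth, and has no biases. The proof uses only linear algebra and the fact that the range of the activation spans the hidden space. The same idea determines exactly which activations permit zero loss. We also treat the variant in which the intermediate weights are prescribed.
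\end{abstract}

\maketitle

\section{Introduction}

A deep feed-forward network of constant width can reproduce any labels on linearly independent training inputs, under a very weak condition on its activation. Chen and Moore \cite{CM} proved this by solving the network equations backwards from the output. In every layer, they rescale the current targets into a region where the activation can be inverted, and invert it there to obtain the targets for the preceding layer.

In this paper, we show that the recursion can be omitted. We choose linearly independent values of the activation, one for each training input, and let every hidden layer take those same values. One matrix leads into this state, a second preserves it, and a third maps it to the labels. The verification is one line for each matrix, and gives the theorem of \cite{CM} in full generality.

\section{Deep Neural Networks}

We work in the setting of \cite{CM}. The training inputs $x_1,\dots,x_N\in\R^M$ are divided into $Q\leq M$ classes, represented by linearly independent vectors $y_1,\dots,y_Q\in\R^Q$, and $\omega(j)$ is the class of $x_j$. A network with $L$ hidden layers of dimension $M$ and activation $\sigma:\R^M\to\R^M$ computes
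\begin{align*}
  x_j^{(0)}&=x_j\,,\\
  x_j^{(\ell)}&=\sigma\big(W_\ell x_j^{(\ell-1)}+b_\ell\big)\in\R^M\,,\qquad \ell=1,\dots,L\,,\\
  x_j^{(L+1)}&=W_{L+1}x_j^{(L)}+b_{L+1}\in\R^Q\,,
\end{align*}
with weight matrices $W_\ell$ and bias vectors $b_\ell$. The activation need not act component-wise. The $\cL^2$ cost is
\[
  \cC=\frac1{2N}\sum_{j=1}^N\big|x_j^{(L+1)}-y_{\omega(j)}\big|^2\,,
\]
and zero loss means $\cC=0$.

\subsection{Generic training data}

Let $M>N$. As in the proof in \cite{CM}, the training data are \emph{generic} if the matrix $X=[x_1\cdots x_N]\in\R^{M\times N}$ has rank $N$. The exceptional matrices are the zeros of the nonzero polynomial $\det(X^TX)$, and so form a closed set of Lebesgue measure zero.

\subsection{Zero loss guarantees}

The main theorem is \cite[Theorem 2.1]{CM}. Its last sentence is a byproduct of the present proof.

\begin{theorem}\label{thm:main}
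Let the input layer and all $L$ hidden layers have dimension $M>N$, and let $Q\leq M$. Let $\sigma:\R^M\to\R^M$ be an arbitrary map which is a local diffeomorphism at some point. Then for generic training data, there are weights and biases with zero loss. One can take all biases to be zero, and $W_2=\cdots=W_L$.
\begin{proof}
See Section \ref{sec:ffnn}.
\end{proof}
\end{theorem}

A second version, \cite[Theorem 2.2]{CM}, allows the intermediate weights to be prescribed when $\sigma$ acts component-wise by a diffeomorphism $\R\to\R_+$. A separate argument gives this version without the extra assumption on $\sigma$.

\begin{theorem}\label{thm:alt}
Under the hypotheses of Theorem \ref{thm:main}, let the training data be generic, and let invertible matrices $W_2,\dots,W_L$ be given. Then one can explicitly construct $W_1$, $W_{L+1}$ and $b_1,\dots,b_{L+1}$ with zero loss. The minimum is degenerate: the minimizer lies in an affine space of zero loss parameters of dimension $M(M-N)$.
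\begin{proof}
See Section \ref{sec:alt}.
\end{proof}
\end{theorem}

\begin{remark}
Neither proof uses the condition $Q\leq M$ or the class structure of the labels. Both theorems hold for arbitrary target vectors in any dimension.
\end{remark}

\section{Notations}

\begin{definition}
We use the following matrix notation.
\begin{enumerate}
\item $X^{(\ell)}=[x_1^{(\ell)}\cdots x_N^{(\ell)}]$ and $Y_\omega=[y_{\omega(1)}\cdots y_{\omega(N)}]$, so that zero loss means $X^{(L+1)}=Y_\omega$.
\item Maps on $\R^M$ act on matrices column by column: $\sigma([z_1\cdots z_N])=[\sigma(z_1)\cdots\sigma(z_N)]$.
\item $I_n$ is the $n\times n$ identity matrix, $e_j$ is the $j$-th standard basis vector, and $u_n=(1,\dots,1)^T\in\R^n$.
\item If $A\in\R^{M\times N}$ has rank $N$, then $A^TA$ is positive definite, and we set $A^+=(A^TA)^{-1}A^T$. The only property we need is $A^+A=I_N$.
\end{enumerate}
\end{definition}

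\section{Overparameterized Networks}

We first review the related constructions, and then prove Theorem \ref{thm:main}. Sections \ref{sec:explicit} and \ref{sec:sharp} are complements, on which the proof does not depend.

\subsection{Other Work}

The tools used below are classical. The closest constructions known to us are the following.

\begin{itemize}
\item Layer-by-layer inversion is the method of \cite[Lemma 2 and Section 4.5]{CM}. It also appears in Nguyen \cite[Lemma 3.3]{Ng}, for strictly monotone activations from $\R$ onto $\R$. Like these authors, we fit the first layer by linear regression.

\item For ReLU, Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite[Theorem 1.4]{BCCEM} obtain a minimizer in closed form by shifting the labels into the nonnegative orthant and passing them unchanged through the hidden layers. This uses that ReLU is the identity there, and does not cover the activations in Theorem \ref{thm:main}.

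\item Making the hidden outputs linearly independent and then solving for the output weights is the standard route to interpolation; see \cite{SA}, \cite[Theorem 5.1]{Pi} and \cite{CP}. Pseudoinverse weights in multilayer networks go back at least to Guo and Lyu \cite{GL}; see also \cite{Guo,Toh}. In the algorithm of \cite{GL}, each hidden weight is the pseudoinverse of the preceding data matrix, and layers are added until a rank test is passed. Formula \eqref{eq:weights} below has an additional factor $Z$, chosen from $\sigma$, which guarantees full rank at every depth.

\item Storing linearly independent patterns as fixed points by means of a pseudoinverse is the projection rule for associative memories of Personnaz, Guyon and Dreyfus \cite{PGD}. Our intermediate weight is this rule, adapted to a general activation.

\item The proof of Theorem \ref{thm:alt} shrinks the data until the activation is nearly affine on them. This is a familiar device, used for instance by Kidger and Lyons \cite{KL}.
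\end{itemize}

Our contribution is the observation that a single set of stored patterns, chosen in the range of $\sigma$, proves Theorem \ref{thm:main} for all depths at once.

\subsection{Feed-Forward Neural Networks}
\label{sec:ffnn}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set all biases to zero. If $L=0$, take $W_1=Y_\omega X^+$. Now let $L\geq1$.

The range of $\sigma$ contains a nonempty open set, so it spans $\R^M$, and hence contains $N$ linearly independent vectors. That is, there is $Z\in\R^{M\times N}$ such that $S=\sigma(Z)$ has rank $N$. Put
\begin{equation}\label{eq:weights}
  W_1=ZX^+\,,\qquad W_2=\cdots=W_L=ZS^+\,,\qquad W_{L+1}=Y_\omega S^+\,.
\end{equation}
The first layer maps $X$ to $\sigma(ZX^+X)=S$. Each further hidden layer maps $S$ to $\sigma(ZS^+S)=S$. The output layer maps $S$ to $Y_\omega S^+S=Y_\omega$.
\end{proof}

For comparison, the proof in \cite{CM} embeds the labels in $\R^M$, applies an inversion lemma $L$ times, solves a linear regression, and projects back to $\R^Q$. Each use of the lemma requires a local inverse of $\sigma$ and a new affine rescaling, adapted to the result of the previous use. The proof above needs no inversion lemma, rescaling, embedding or recursive definition. Its only choice is $Z$, which is independent of the inputs, the labels and the depth.

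\subsection{Explicit Minimizers}
\label{sec:explicit}

Formula \eqref{eq:weights} is explicit once $Z$ is known. If $\sigma$ is a diffeomorphism from an open set $U$ onto $\sigma(U)$, then almost every $Z$ with columns in $U$ will do, because the rank-deficient matrices form a null set and diffeomorphisms preserve null sets. One can also write down a definite choice.

\begin{proposition}\label{prop:explicit}
Let $M>N$. In each of the following cases, $S=\sigma([z_1\cdots z_N])$ has rank $N$.
\begin{enumerate}
\item The range of $\sigma$ contains the open ball of radius $r$ about $p\in\R^M$, and $z_j$ is a preimage of $p+\eps e_j$, where $0<\eps<r$ and $\eps\neq-(p_1+\cdots+p_N)$.
\item The map $\sigma$ acts component-wise by a function $\phi:\R\to\R$ with $\phi(s)\neq\phi(t)$, and $z_j$ has $j$-th coordinate $s$ and all other coordinates $t$.
\end{enumerate}
\begin{proof}
In case (1), the first $N$ rows of $S$ form the matrix $\eps I_N+(p_1,\dots,p_N)^Tu_N^T$, whose determinant is $\eps^{N-1}(\eps+p_1+\cdots+p_N)\neq0$. In case (2), every entry in the last row of $S$ is $\phi(t)$, since $M>N$. Subtracting this row from each of the first $N$ rows turns them into $(\phi(s)-\phi(t))I_N$.
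\end{proof}
\end{proposition}

Case (1) covers every activation in Theorem \ref{thm:main}. Case (2) shows that \eqref{eq:weights} gives zero loss for every nonconstant component-wise activation, including the step function.

\subsection{Admissible Nonlinearities}
\label{sec:sharp}

If we store one pattern for each class instead of one for each input, the argument yields the exact condition on $\sigma$.

\begin{proposition}\label{prop:sharp}
Let $L\geq1$, let $X$ have rank $N$, and let $q$ be the number of classes that occur in the training data. For an arbitrary map $\sigma:\R^M\to\R^M$, zero loss is attainable if and only if the range of $\sigma$ contains $q$ affinely independent points.
\begin{proof}
Number the classes that occur as $1,\dots,q$. Suppose that the points $s_i=\sigma(z_i)$, $i=1,\dots,q$, are affinely independent, so that an affine map can be prescribed freely on them. Take $W_1=[z_{\omega(1)}\cdots z_{\omega(N)}]X^+$ and $b_1=0$. Use an affine map with $s_i\mapsto z_i$ in layers $2,\dots,L$, and one with $s_i\mapsto y_i$ in the output layer. Then $x_j^{(\ell)}=s_{\omega(j)}$ for $1\leq\ell\leq L$, and $x_j^{(L+1)}=y_{\omega(j)}$.

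Conversely, suppose that the loss is zero, and select one input from each class. The corresponding $q$ points $x_j^{(L)}$ lie in the range of $\sigma$. An affine map sends them to the affinely independent points $y_1,\dots,y_q$, so they are affinely independent.
\end{proof}
\end{proposition}

\section{Proof of Theorem \ref{thm:alt}}
\label{sec:alt}

The intermediate weights in \eqref{eq:weights} have rank at most $N$. When invertible weights are prescribed instead, we use the biases to keep a single point stationary, and place the data near that point.

\begin{proof}
If $L=0$, take $W_1=Y_\omega X^+$ and $b_1=0$. For $L\geq1$, let $\sigma$ be a local diffeomorphism at $z$, and write $p=\sigma(z)$ and $J=D\sigma(z)$. With $\eps>0$ to be chosen, set
\[
  W_1=\eps I_M\,,\qquad b_1=z\,,\qquad b_\ell=z-W_\ell\,p\quad(2\leq\ell\leq L)\,.
\]
Then $X^{(\ell)}=F_\ell(\eps X)$ for $1\leq\ell\leq L$, where
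\[
  F_1(v)=\sigma(z+v)\,,\qquad F_\ell(v)=\sigma\big(z+W_\ell(F_{\ell-1}(v)-p)\big)\,.
\]
We have $F_\ell(0)=p$ for every $\ell$. By the chain rule, $DF_L(0)=(JW_L)\cdots(JW_2)J$, which is invertible. Therefore $H_\eps=X^{(L)}-p\,u_N^T$ satisfies
\[
  \eps^{-1}H_\eps\longrightarrow DF_L(0)\,X\qquad\text{as }\eps\to0\,,
\]
and the limit has rank $N$. Full rank is an open condition, so $H_\eps$ has rank $N$ for all small $\eps>0$. Let $\eps$ be the first of the numbers $1,\frac12,\frac14,\dots$ for which it has rank $N$, and set
\[
  W_{L+1}=Y_\omega H_\eps^+\,,\qquad b_{L+1}=-W_{L+1}\,p\,.
\]
Then $X^{(L+1)}=W_{L+1}H_\eps=Y_\omega$.

Finally, the loss remains zero if we add to $W_1$ any matrix $V$ with $VX=0$. Each row of $V$ ranges over a space of dimension $M-N>0$. For $L\geq1$, this gives the stated dimension $M(M-N)$. (For the purely linear network $L=0$, where no weights are prescribed, $W_1$ has $Q$ rows and the dimension is to be read as $Q(M-N)$.)
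\end{proof}

\end{document}
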